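# Randomized PCA with Spare Dimensions: Shifting Regret Bounds that Do Not Grow with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an on-line algorithm for Principal Component Analysis that projects onto $\ell=k+r$ dimensions, for any $r\ge1$, and competes with every sequence of $k$-dimensional subspaces. For arbitrary instances in the unit ball of $\mathbb R^n$, its expected regret is at most $\frac{8\ell}{r}\ln(1+\frac n\ell)$ for each dimension that the comparison sequence brings in, counting the $k$ initial ones. No term grows with the number of trials or with the loss. For $\ell\le n/2$ this price is optimal up to a constant factor. In that range we also determine the order of the minimax regret for $T$ trials and $D$ incoming dimensions, whenever $k\le D\le T$.

## 1 Introduction

Principal Component Analysis (PCA) approximates $n$-dimensional instances by their projections onto a subspace of dimension $k$. Warmuth and Kuzmin [WK06] showed that the subspace can be chosen on-line, before each instance is seen. If the best fixed subspace has total squared error $L$, their randomized algorithm has regret $O(\sqrt{Lk\ln(n/k)}+k\ln(n/k))$. For algorithms of rank $k$, the square root cannot be avoided [NKW16].

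Their case for on-line PCA rests on data that shifts, so that no fixed subspace is good. We determine what it costs to follow such shifts when the algorithm may use $\ell=k+r$ dimensions. The comparator is any sequence of $k$-dimensional subspaces, with total loss $L$. Let $D$ count the dimensions that it brings in: $k$ at the start, and one more whenever it exchanges a basis vector for an arbitrary new vector. For instances of norm at most one we prove

$$\text{expected loss of the algorithm}\;\le\;L+\frac{8\ell}{r}\ln\Big(1+\frac n\ell\Big)\,D. \tag{1}$$

The coefficient of $L$ is exactly one. With a single spare dimension, each exchanged direction costs $O(k\log n)$, however long and noisy the sequence is. The directions that stay in place are not paid for again. A bound of the same order holds on every interval, and a variant holds with high probability at all times simultaneously.

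We also prove matching lower bounds. Put $\delta=r/\ell$. For $\ell\le n/2$ and $k\le D\le T$, the minimax regret over $T$ trials is within absolute constant factors of

$$B(D,T)=\min\left\{\sqrt{DT},\ \ \frac D\delta\,\ln\Big(2+\min\Big\{\frac n\ell,\ \frac{\delta^2T}{D}\Big\}\Big)\right\}. \tag{2}$$

We start with the expert setting, where all matrices are diagonal. The expert bound cannot be lifted as it stands: for $k=1$ and $\ell\approx\sqrt n$, an exchange costs $O(1)$ for experts and $\Theta(\log n)$ for PCA. The reason is that a PCA algorithm has to keep refining the orientation of directions that it already holds with certainty. It must store much evidence about a direction and still be able to drop it quickly.

The key is to measure large eigenvalues on a logarithmic scale $g$. We credit a comparison subspace with the amount by which $\operatorname{tr}g(S)$ falls when the parameter matrix $S$ is compressed to the orthogonal complement of that subspace. Eigenvalue interlacing then bounds the cost of an exchange, and Jensen's inequality bounds the cost of forgetting.

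## 2 On-line PCA with a Shifting Comparator

Fix integers $1\le k<\ell\le n$, and write $r=\ell-k$ and $\delta=r/\ell$. In trial $t$ the algorithm draws a projection matrix $P^t$ of rank $\ell$. It is then given an instance $x^t$ with $\|x^t\|_2\le1$, and its loss is

$$\|x^t-P^tx^t\|_2^2=\operatorname{tr}((I-P^t)X^t),\qquad X^t=x^t(x^t)^\top .$$

For a subspace $U$, let $V_U$ be a matrix whose columns are an orthonormal basis of $U^\perp$. The loss of $U$ in trial $t$ is $\operatorname{loss}_t(U)=\operatorname{tr}(V_U^\top X^tV_U)$.

A *comparator* is a sequence $U^1,\dots,U^T$ of subspaces of dimension at most $k$. Its total loss is $L=\sum_t\operatorname{loss}_t(U^t)$. With $U^0=U^{T+1}=\{0\}$, the number of dimensions that it brings in is

$$D=\sum_{t=1}^T\big(\dim U^t-\dim(U^t\cap U^{t-1})\big)=\sum_{t=1}^T\big(\dim U^t-\dim(U^t\cap U^{t+1})\big). \tag{3}$$

The second sum counts the dimensions that it discards. A fixed $k$-dimensional subspace has $D=k$. The *regret* is the expected total loss of the algorithm minus $L$.

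Randomization lets us work with fractional projections.

**Fact 1** ([WK06]). *Let $0\preceq W\preceq I$ and $\operatorname{tr}W\le\ell$. Given an orthonormal eigenbasis of $W$, one can efficiently draw a projection $P$ onto $\ell$ of the basis vectors such that $\mathbb EP\succeq W$.*

To obtain this form, raise the eigenvalues within $[0,1]$ until they sum to $\ell$, divide by $\ell$, and apply the mixture construction of [WK06, Theorem 1]. We call this *predicting from $W$*. The expected loss is then at most $\operatorname{tr}((I-W)X^t)$.

Functions act on symmetric matrices through their eigenvalues, and $z_+=\max\{z,0\}$. We need three standard facts [Bha97].

**Fact 2.** *(i) If $A\preceq A'$, each ordered eigenvalue of $A$ is at most the corresponding one of $A'$. (ii) The eigenvalues of the compression of $A$ to a hyperplane interlace those of $A$. (iii) If the function $K$ and the symmetric matrix $A(\tau)$ are continuously differentiable, then $\frac d{d\tau}\operatorname{tr}K(A)=\operatorname{tr}(K'(A)\frac{dA}{d\tau})$.*

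## 3 Tracking a Subset of Experts

In the diagonal case an instance is a vector $x\in[0,1]^n$ and a subspace is a subset of the $n$ experts. The loss of a subset is the sum of the components outside it. Algorithm 1 is a gain version of the capped update of [WK06], with a lower bound on the weights as in [HW01]. It uses

$$\omega(y)=\min\{1,e^{\eta(y-a)}\},\qquad c=(e^\eta-1)/\eta .$$

**Algorithm 1: Tracking a subset**

> **input:** $\eta,a>0$; all scores $y_i$ start at $0$
> **for** $t=1$ to $T$ **do**
> 1. Draw a subset containing each expert $i$ with probability at least $p_i=\min\{1,c\,\omega(y_i)\}$.
> 2. Receive $x^t$ and set $\hat y_i=\min\{y_i+x^t_i,\,a\}$.
> 3. Set $y_i=(\hat y_i-s)_+$, with the smallest $s\ge0$ for which $\sum_i\omega(y_i)\le k+ne^{-\eta a}$.

**Theorem 1.** *If $c(k+ne^{-\eta a})\le\ell$, Algorithm 1 can be run with subsets of size $\ell$. Its expected loss is at most $L+aD$ for every comparison sequence of subsets of size at most $k$.*

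*Proof.* The first claim follows from Fact 1. Let $\Omega(y)=\int_0^y\omega$ and

$$\Phi=\sum_{i\in U^t}y_i-\sum_{i=1}^n\Omega(y_i).$$

For $x_i\in[0,1]$ we have $\int_{y_i}^{y_i+x_i}\omega\le p_ix_i$. Since $\omega=1$ above $a$,

$$(1-p_i)x_i\le\int_{y_i}^{y_i+x_i}(1-\omega)=(\hat y_i-y_i)-\big(\Omega(\hat y_i)-\Omega(y_i)\big).$$

Use $\hat y_i-y_i\le x_i$ for $i\notin U^t$. This shows that the regret of the trial is at most the increase of $\Phi$ in step 2.

Now let $s$ grow from $0$ to its value in step 3. The first sum in $\Phi$ falls at rate at most $k$. The second falls at rate $\sum_{i:y_i>0}\omega(y_i)\ge k$, because the zero scores carry total weight at most $ne^{-\eta a}$. So step 3 does not decrease $\Phi$.

Finally, $\Phi$ starts at $0$, drops by at most $a$ per discarded expert, and is at most $0$ once all experts have been discarded. Summing over trials gives the bound. ∎

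For $\ell>2k$, take $\eta=\ln\frac\ell{2k}$ and $a=\frac1\eta\ln\frac nk$. Since $c\le e^\eta$, the theorem applies, and the price of an exchange is at most

$$\frac{\ln(n/k)}{\ln(\ell/2k)}. \tag{4}$$

## 4 On-line PCA

We replace the scores by a positive semidefinite matrix $S$. Its eigenvalues may now grow far beyond the level $a$ at which a direction is kept with certainty. Fix $0<\eta<\frac12$ and $\alpha>0$, and put

$$a=\frac1\eta\ln\Big(1+\frac{2\eta}\alpha\Big),\qquad b=a+\frac2\alpha,\qquad\beta=\frac{1-2\eta}{1+\alpha}.$$

An eigenvalue $z\ge0$ has *weight* $f(z)$ and *score* $g(z)$, where

$$f(z)=\min\Big\{1,\ \frac\alpha{2\eta}(e^{\eta z}-1)\Big\},\qquad
g(z)=\begin{cases}z,&z\le a,\\ a+\frac1\eta\ln(1+\eta(z-a)),&a\le z\le b,\\ 2a,&z\ge b.\end{cases}$$

The weight reaches $1$ at $z=a$. The score is nondecreasing and 1-Lipschitz, and it maps $[0,b]$ bijectively onto $[0,2a]$. We write $g^{-1}$ for the inverse of this bijection and set $g'(b)=0$. Since $f(g(z))=f(z)$, we may define

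$$F(z)=\int_0^zfg'=\int_0^{g(z)}f .$$

*Shrinking* $S$ by $s\ge0$ keeps its eigenvectors and lowers every score by $s$, stopping at zero:

$$S_s=g^{-1}\big((g(S)-sI)_+\big).$$

In particular, $S_0$ is $S$ with its eigenvalues capped at $b$.

**Algorithm 2: On-line PCA with spare dimensions**

> **input:** $k,\eta,\alpha$; initial matrix $S^1=0$
> **for** $t=1$ to $T$ **do**
> 1. Predict from $W^t=(f(S^t)+\alpha I)/(1+\alpha)$.
> 2. Receive $X^t$ and set $\hat S^t=S^t+X^t$.
> 3. Set $S^{t+1}=(\hat S^t)_{s_t}$, with the smallest $s_t\ge0$ for which $\beta\operatorname{tr}f(S^{t+1})\le k$.

Apart from the sampling in Fact 1, a trial takes one eigendecomposition and a one-dimensional search. The parameters will be tuned so that $\operatorname{tr}W^t\le\ell$. We first bound the loss of a single trial.

**Lemma 1.** *Let $S\succeq0$, $0\preceq X\preceq I$ and $W=(f(S)+\alpha I)/(1+\alpha)$. Then*

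$$\operatorname{tr}((I-W)X)\le\operatorname{tr}g(S+X)-\operatorname{tr}g(S)-\beta\big(\operatorname{tr}F(S+X)-\operatorname{tr}F(S)\big).$$

*Proof.* Put $\kappa=\eta+\frac\alpha2$ and $h=\kappa fg'+\frac\alpha2(1-f)\ge0$. We claim that

$$\frac{f(z)-f(y)}{z-y}\le h(y)+h(z)\qquad\text{for }0\le y<z. \tag{5}$$

If $y\ge a$, the left side is zero. On $[0,a]$ the function $f$ is convex with derivative $\eta f+\frac\alpha2=h\le\kappa$, which settles the case $z\le a$.

Otherwise $y<a<z$. Let $q=1-f(y)\in(0,1]$, so that $a-y\ge q/\kappa$. If $z<b$, the left side of (5) is at most

$$\frac q{z-a+q/\kappa}\le\frac\kappa{1+\kappa(z-a)}\le\kappa g'(z)=h(z).$$

If $z\ge b$, it is at most $q/(b-a)=\frac\alpha2q\le h(y)$. This proves (5).

Let $\tilde h\ge h$ be continuous, and for $\tau\in[0,1]$ define

$$G(\tau)=\operatorname{tr}(f(S+\tau X)X),\qquad H(\tau)=\operatorname{tr}(\tilde h(S+\tau X)X)\ge0 .$$

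For $\tau<\tau'$, let $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $S+\tau X$ and $S+\tau'X$. They satisfy

$$(\mu_j-\lambda_i)\,u_i^\top v_j=(\tau'-\tau)\,u_i^\top Xv_j .$$

Using this identity, then (5), and then $X^2\preceq X$, we get

$$\begin{aligned}G(\tau')-G(\tau)&=\sum_{i,j}\big(f(\mu_j)-f(\lambda_i)\big)(u_i^\top v_j)(u_i^\top Xv_j)\\&\le(\tau'-\tau)\sum_{i,j}\big(\tilde h(\lambda_i)+\tilde h(\mu_j)\big)(u_i^\top Xv_j)^2\\&\le(\tau'-\tau)\big(H(\tau)+H(\tau')\big).\end{aligned}$$

As $H$ is continuous, summing over ever finer partitions gives $G(\tau)-G(0)\le2\int_0^1H$ for every $\tau$. Let $K(z)=\int_0^z(1-f+2\tilde h)$. By Fact 2(iii),

$$\operatorname{tr}((I-f(S))X)\le\int_0^1\big(\operatorname{tr}X-G(\tau)+2H(\tau)\big)\,d\tau=\operatorname{tr}K(S+X)-\operatorname{tr}K(S).$$

The function $h$ has only one jump, at $b$. Hence $\int(\tilde h-h)$ can be made arbitrarily small, and the resulting bound also holds with $K(z)=\int_0^z(1-f+2h)$. Since $g'=1$ wherever $f<1$,

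$$1-f+2h=(1+\alpha)(1-f)g'+(2\eta+\alpha)fg'=(1+\alpha)(g'-\beta fg').$$

Thus $K=(1+\alpha)(g-\beta F)$. The lemma follows because $I-f(S)=(1+\alpha)(I-W)$. ∎

In the expert setting a subset was credited with the sum of its scores. We define the *credit* of a subspace $U$ as

$$\Psi(S,U)=\operatorname{tr}g(S)-\operatorname{tr}g(V_U^\top SV_U).$$

Note that $S$ is compressed first and $g$ is applied afterwards. This order is what gives part (a) of the next lemma.

**Lemma 2.** *Let $S,X\succeq0$.*

*(a) $\operatorname{tr}g(S+X)-\operatorname{tr}g(S)\le\Psi(S+X,U)-\Psi(S,U)+\operatorname{tr}(V_U^\top XV_U)$.*

*(b) $\Psi(S,U)\ge\Psi(S,\{0\})=0$, and for all subspaces $U,U'$,*

$$\Psi(S,U)-\Psi(S,U')\le2a\,\big(\dim U-\dim(U\cap U')\big).$$

*Proof.* (a) When $V_U^\top XV_U$ is added to $V_U^\top SV_U$, no ordered eigenvalue decreases, and the increases sum to $\operatorname{tr}(V_U^\top XV_U)$. Now use that $g$ is 1-Lipschitz.

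(b) Adding one dimension to $U$ compresses $V_U^\top SV_U$ to a hyperplane. By interlacing and monotonicity of $g$, the trace of $g$ falls by an amount between the smallest and the largest score of that matrix. So $\Psi$ increases by an amount in $[0,2a]$. Apply this along chains of subspaces from $\{0\}$ to $U$, from $U\cap U'$ to $U$, and from $U\cap U'$ to $U'$. ∎

Shrinking does not commute with compression. Nevertheless it costs no more credit than in the diagonal case.

**Lemma 3.** *For $S\succeq0$, $s\ge0$ and every subspace $U$,*

$$\Psi(S_s,U)\ge\Psi(S,U)-s\dim U,\qquad\operatorname{tr}F(S_s)\le\operatorname{tr}F(S)-s\operatorname{tr}f(S_s).$$

*Proof.* The function $f$ is nondecreasing and $f(0)=0$. So every score $y$ satisfies $\int_{(y-s)_+}^yf\ge s\,f((y-s)_+)$. Summing over the eigenvalues gives the second inequality.

For the first, write $V=V_U$. We have $S_0\preceq S$ and $g(S_0)=g(S)$, so $\Psi(S_0,U)\ge\Psi(S,U)$ by Fact 2(i).

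The map $s\mapsto S_s$ is continuous. It is continuously differentiable except at the finitely many values of $s$ where an eigenvalue reaches zero. Consider any other $s>0$. The eigenvalues of $S_s$ and $V^\top S_sV$ lie in $[0,b)$. On this interval $g$ is continuously differentiable, and

$$\varphi(z):=1/g'(z)=1+\eta(z-a)_+$$

is convex. Let $N$ be the projection onto the kernel of $S_s$. Since $\varphi(0)=1$,

$$\frac{dS_s}{ds}=-\varphi(S_s)+N,\qquad\frac d{ds}\operatorname{tr}g(S_s)=-n+\operatorname{tr}N .$$

Let $v_j$ be an orthonormal basis of $U^\perp$ that diagonalizes the compression of $S_s$, and put $\mu_j=v_j^\top S_sv_j$. Jensen's inequality, applied in an eigenbasis of $S_s$, gives $v_j^\top\varphi(S_s)v_j\ge\varphi(\mu_j)$. By Fact 2(iii) and $g'\le1$,

$$\frac d{ds}\operatorname{tr}g(V^\top S_sV)=\sum_jg'(\mu_j)\big(-v_j^\top\varphi(S_s)v_j+v_j^\top Nv_j\big)\le-(n-\dim U)+\operatorname{tr}N .$$

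Subtracting the two derivatives gives $\frac d{ds}\Psi(S_s,U)\ge-\dim U$, and we integrate. ∎

**Theorem 2.** *For all instance matrices $0\preceq X^t\preceq I$ and every comparator, the matrices of Algorithm 2 satisfy*

$$\sum_{t=1}^T\operatorname{tr}((I-W^t)X^t)\le L+2aD .$$

*On any interval of trials the same bound holds with $D+k$ in place of $D$, where $L$ and $D$ refer to a comparator on that interval.*

*Proof.* Let $\Phi(S,U)=\Psi(S,U)-\beta\operatorname{tr}F(S)$. Lemmas 1 and 2(a) give

$$\operatorname{tr}((I-W^t)X^t)-\operatorname{loss}_t(U^t)\le\Phi(\hat S^t,U^t)-\Phi(S^t,U^t).$$

Lemma 3 gives

$$\Phi(\hat S^t,U^t)\le\Phi(S^{t+1},U^t)+s_t\big(\dim U^t-\beta\operatorname{tr}f(S^{t+1})\big).$$

By continuity, either $s_t=0$ or $\beta\operatorname{tr}f(S^{t+1})=k$. So the last term is at most zero. Lemma 2(b) gives

$$\Phi(S^{t+1},U^t)\le\Phi(S^{t+1},U^{t+1})+2a\big(\dim U^t-\dim(U^t\cap U^{t+1})\big).$$

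Chain these three inequalities and sum over $t$. By (3),

$$\sum_t\operatorname{tr}((I-W^t)X^t)-L\le2aD+\Phi(S^{T+1},\{0\})-\Phi(S^1,U^1)\le2aD+\beta\operatorname{tr}F(S^1).$$

The last term vanishes for $S^1=0$. For an interval starting at trial $t_0$, it becomes

$$\beta\operatorname{tr}F(S^{t_0})\le2a\,\beta\operatorname{tr}f(S^{t_0})\le2ak. \qquad ∎$$

We now tune the parameters. Part (a) below is our main bound (1). It needs no knowledge of $T$, $L$ or $D$. The other two parts do not depend on $n$.

**Theorem 3.** *For instances of norm at most one, the following bounds hold with projections of rank $\ell$.*

*(a) With $\eta=\frac r{4\ell}$ and $\alpha=\frac r{2n}$, the regret of Algorithm 2 against every comparator is at most $\frac{8\ell}r\ln(1+\frac n\ell)\,D$.*

*(b) Suppose that bounds $D\le\bar D$ and $L\le\bar L$ are given, with $\bar L\ge\bar D/\delta^2>0$. Then regret at most $13\frac{\bar D}\delta\ln(1+\delta^2\bar L/\bar D)$ is achievable.*

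*(c) Suppose that $T$ and a bound $D\le\bar D$ are given, with $0<\bar D\le T$. Then regret at most $10\sqrt{\bar DT}$ is achievable.*

*Proof.* (a) Here $2a=\frac{8\ell}r\ln(1+\frac n\ell)$. Since $k\ell\le(\ell-r/2)^2$,

$$\operatorname{tr}W^t\le\frac k{1-2\eta}+\alpha n\le\Big(\ell-\frac r2\Big)+\frac r2=\ell .$$

So Fact 1 and Theorem 2 apply.

(b) Take $\eta=\delta/4$ and $\alpha=\bar D/(2\delta\bar L)\le\delta/2$. Predict from $f(S^t)$ instead of $W^t$. Its trace is at most

$$\frac k\beta\le\ell\,\frac{(1-\delta)(1+\delta/2)}{1-\delta/2}\le\ell .$$

The expected loss is at most $(1+\alpha)(L+2aD)$. So the regret is at most

$$\frac{\bar D}{2\delta}+\frac{12\bar D}\delta\ln\Big(1+\frac{\delta^2\bar L}{\bar D}\Big),$$

and the logarithm exceeds $\frac12$.

(c) Take $\alpha=2\eta=\frac12\sqrt{\bar D/T}$. Predict from $\beta f(S^t)$, whose trace is at most $k$. The factor $\beta$ adds at most $(1-\beta)T\le2\alpha T$ to the loss. The regret is therefore at most

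$$3\alpha T+\frac32\cdot\frac{4\ln2}\alpha\,\bar D\le10\sqrt{\bar DT}. \qquad ∎$$

Sampling the projections could itself cause fluctuations of order $\sqrt T$. Half of the spare capacity suffices to absorb them.

**Theorem 4.** *There is an algorithm of rank $\ell$ with the following property. Let the instances have norm at most one, where $x^t$ may depend on $P^1,\dots,P^{t-1}$. For each $p\in(0,1)$, with probability at least $1-p$, simultaneously for all $T$ and all comparators,*

$$\sum_{t=1}^T\|x^t-P^tx^t\|_2^2\le L+\frac{16\ell}r\ln\Big(1+\frac n\ell\Big)D+\frac\ell r\ln\frac1p .$$

*Proof.* Compute $W^t$ with the tuning of Theorem 3(a), but with the real numbers $r/2$ and $\ell-r/2$ in place of $r$ and $\ell$. Then $\operatorname{tr}W^t\le(1-\delta/2)\ell$. The function $z\ln(1+n/z)$ is increasing, so by Theorem 2 the sum $\sum_t\operatorname{tr}((I-W^t)X^t)$ is at most the first two terms of the claimed bound.

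Let $(w_i,u_i)$ be an orthonormal eigensystem of $W^t$. Predict from the matrix with the same eigenvectors and eigenvalues $\min\{1,w_i/(1-\delta/2)\}$. Let $J$ be the set of indices where this minimum is below one. All $u_i$ with $i\notin J$ are selected with certainty. Put

$$Z=\sum_{i\in J,\ u_i\text{ selected}}(u_i^\top x^t)^2\in[0,1],\qquad\mu=\sum_{i\in J}w_i(u_i^\top x^t)^2 .$$

The actual loss exceeds $\operatorname{tr}((I-W^t)X^t)$ by at most $\mu-Z$. Conditionally on the past and on $x^t$, we have $\mathbb EZ\ge\mu/(1-\delta/2)$. Hence

$$\mathbb Ee^{-\delta Z}\le\exp\big(-(1-e^{-\delta})\mathbb EZ\big)\le\exp\big(-\delta(1-\delta/2)\mathbb EZ\big)\le e^{-\delta\mu}.$$

So the exponential of $\delta$ times the cumulative excess is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $1/p$ with probability at most $p$. ∎

Theorem 3(a) also gives a batch bound. Run the algorithm on $T$ independent instances from any distribution on the unit ball, and output $P^t$ for a uniformly random $t$. On a fresh instance, its expected loss exceeds that of the best $k$-dimensional subspace by at most $\frac{8k\ell}{rT}\ln(1+\frac n\ell)$. No eigenvalue gap is assumed.

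## 5 Lower Bounds

Throughout this section $\ell\le n/2$. We give two random sequences that are generated independently of the algorithm. Each uses a fixed comparison subspace and is padded with zero instances to length $T$. The first exploits near ties between coordinates, in the manner of the lower bounds of [NKW16].

**Lemma 4.** *Let $m\ge2$ and $\nu\ge\max\{4,\ln m\}$ be integers with $km\le n$ and $2km\nu\le T$. There is a random sequence on which every algorithm of rank $\ell$ has expected regret at least $\frac k{50}\sqrt{\nu\ln m}-r\nu$.*

*Proof.* Give each of $km$ coordinates an independent Poisson process of rate one on $[0,\nu]$, stopped after its first $2\nu$ points. At each point of process $i$, present the basis vector $e_i$.

The regret is the comparator's gain minus the algorithm's gain, where the gain is the squared norm of the projected instance. The projection held by the algorithm just before any time depends only on the past, and its diagonal sums to $\ell$. So its expected gain is at most $\ell\nu$.

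Split the coordinates into $k$ groups of size $m$. The comparator takes the most frequent coordinate of each group. Its expected gain is $k\,\mathbb EM$, where $M=\min\{2\nu,\max_{j\le m}N_j\}$ and the $N_j$ are independent Poisson variables of mean $\nu$. It remains to show that

$$\mathbb EM-\nu\ge\tfrac1{50}\sqrt{\nu\ln m}.$$

The difference $Y=N_1-N_2$ has $\mathbb EY^2=2\nu$ and $\mathbb EY^4=12\nu^2+2\nu$. Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\tfrac34\sqrt\nu .$$

Also $\mathbb E(N_1-2\nu)_+\le\mathbb E(N_1-\nu)^2/(4\nu)=\frac14$. Hence

$$\mathbb EM-\nu\ge\tfrac12\mathbb E|Y|-\tfrac12\ge\tfrac18\sqrt\nu .$$

This suffices when $\ln m\le32$.

For $\ln m>32$, put $u=\sqrt{(\ln m)/2}-1$, so that $3\le u\le\sqrt\nu$. Stirling's bound gives, for integers $j\ge0$,

$$\Pr(N_1=\nu+j)\ge\frac1{e\sqrt\nu}\prod_{i=1}^j\Big(1+\frac i\nu\Big)^{-1}\ge\frac{e^{-j^2/\nu}}{e\sqrt\nu}.$$

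There are at least $\sqrt\nu/2$ integers $j$ in $[u\sqrt\nu,(u+1)\sqrt\nu]$. Therefore $\Pr(N_1\ge\nu+u\sqrt\nu)\ge1/(6\sqrt m)$, and $M\ge\nu+u\sqrt\nu$ with probability at least $\frac12$. Since $\mathbb E(\nu-M)_+\le\mathbb E(\nu-N_1)_+\le\frac12\sqrt\nu$, we conclude that

$$\mathbb EM-\nu\ge\tfrac12(u-1)\sqrt\nu\ge\tfrac1{50}\sqrt{\nu\ln m}. \qquad ∎$$

The second sequence makes the algorithm pay for learning orientations. It remains hard when $r$ is much larger than $k$.

**Lemma 5.** *For $T\ge k$ there is a random sequence on which every algorithm of rank $\ell$ has expected regret $\Omega\big(k\ln(2+\min\{n/\ell,\,T/k\})\big)$.*

*Proof.* Take fixed linearly independent unit vectors $z^t$ and present $x^t=Qz^t$, where $Q$ is a uniformly random orthogonal matrix. Let $\rho_t\le1$ be the distance of $z^t$ from the span of its predecessors.

Given the past, $x^t$ is a known vector plus a uniformly random vector of length $\rho_t$ in a known subspace of dimension $n-t+1$. The cross term in the loss has mean zero, so

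$$\mathbb E\|x^t-P^tx^t\|_2^2\ge\rho_t^2\Big(1-\frac\ell{n-t+1}\Big). \tag{6}$$

Let $A=\min\{n/\ell,T/k\}$. If $A<8$, use $\lceil k/2\rceil$ orthonormal vectors. The comparator has loss zero. Since $n-t+1\ge3n/4$, inequality (6) gives regret at least $k/6$.

If $A\ge8$, put $m=\lfloor A/8\rfloor$. Choose orthonormal vectors $u_i$ and $e_{ij}$ for $i\le k$ and $j\le m$. Use the $km$ vectors $(u_i+e_{ij})/\sqrt2$. The rotated span of the $u_i$ has loss $km/2$.

The first $j$ vectors with a given index $i$ have Gram determinant $(j+1)/2^j$. So the $j$-th one has $\rho^2=\frac12+\frac1{2j}$. By (6), the expected regret is at least

$$\frac k2\sum_{j=1}^m\frac1j-\frac{km\ell}{n-km}\ \ge\ \frac k2\sum_{j=1}^m\frac1j-\frac k7\ \ge\ \frac k3\ln(m+1). \qquad ∎$$

**Theorem 5.** *Let $1\le k<\ell\le n/2$ and $k\le D\le T$. Consider algorithms of rank $\ell$, sequences of $T$ instances of norm at most one, and comparators that bring in at most $D$ dimensions. The minimax regret is $\Theta(B(D,T))$, with $B$ as in (2) and with absolute constants.*

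*Proof.* For the upper bound, Theorem 3(c) covers the first term of $B$. It also covers the second term when $\delta^2T<D$, because then $\sqrt{DT}<D/\delta$. When $\delta^2T\ge D$, parts (a) and (b) cover the second term.

For the lower bound, first let $D=k$. If $\delta\ge10^{-3}$ or $T\le36k$, Lemma 5 already gives $\Omega(B(k,T))$. Otherwise $r\le2\delta k$. Put

$$A=\min\Big\{\frac n\ell,\frac{\delta^2T}k\Big\},\qquad m=\max\{2,\lfloor\sqrt A\rfloor\},\qquad\nu=\Big\lfloor\min\Big\{\frac{\ln m}{(200\delta)^2},\ \frac T{2km}\Big\}\Big\rfloor .$$

If $m>2$, then $\frac T{2km}\ge\frac m{2\delta^2}$, so the first entry of the last minimum is the smaller one. If $m=2$, the second entry is at least $9$. In both cases the minimum is at least $12\ln m$. Hence $\nu$ is at least half of it, and Lemma 4 applies.

The choice of $\nu$ ensures $r\nu\le\frac k{100}\sqrt{\nu\ln m}$. The expected regret is therefore at least

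$$\frac k{100}\sqrt{\nu\ln m}=\Omega\Big(\min\Big\{\sqrt{kT},\ \frac k\delta\ln m\Big\}\Big).$$

Since $m^4\ge2+A$, this is $\Omega(B(k,T))$.

For general $D$, concatenate $q=\lfloor D/k\rfloor$ independent copies of the sequence, each of length $\lfloor T/q\rfloor\ge k$. Use a separate comparison subspace for each copy. At most $qk\le D$ dimensions are brought in, and the bound for each copy holds conditionally on the earlier copies. Since $q\ge D/2k$ and $\lfloor T/q\rfloor\ge kT/2D$, the expected regret is $\Omega(B(D,T))$. Some fixed sequence has regret at least this expectation. ∎

For long horizons, the optimal price of an incoming dimension is thus $\Theta(\frac\ell r\ln\frac n\ell)$. With $k=1$ and $\ell=\lceil\sqrt n\rceil$ this is $\Theta(\ln n)$, while the expert price (4) tends to $2$. Warmuth and Kuzmin asked whether bounds can be carried from the diagonal case to the matrix case by a general reduction. In the game with spare dimensions, any such reduction must sometimes lose a factor of order $\log n$.

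## 6 Conclusions

One spare dimension removes all dependence on the horizon from the regret of on-line PCA, even against a shifting subspace. What remains is a price for each exchanged dimension, and for $\ell\le n/2$ we determined it up to a constant.

The closest earlier results are the bounds of [WK06] and [NKW16] for a fixed subspace and the interval bounds of [YL19], which use the fixed share update of [HW98]. These use rank $k$ and have square root regret, as does the recent linear memory algorithm of [BGHS26]. An interval bound alone would not give (1), because it pays for all $k$ dimensions whenever one of them changes. Polylogarithmic regret was obtained in [Gar19] for a perturbed stochastic model. Extra dimensions are used in [BGKL15], but there each instance is seen before it is embedded, and the excess error is proportional to the total squared norm of the data.

Several of our ingredients are borrowed. Giving the on-line algorithm more capacity than the comparator goes back to paging [ST85], and expert algorithms were connected to paging in [BBK99, BCNS12]. Horizon-free regret for a learner that may use the better of two experts was shown in [BGI+23]. Subtracting a common amount from all eigenvalues is the idea of Frequent Directions [Lib13]. The logarithmic part of our score is modeled on the log-determinant potentials of on-line regression [AW01]. The new ingredient is the credit $\Psi$, which combines these ideas with a cost per exchanged dimension.

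Our algorithm stores an $n\times n$ matrix, and it is not charged for changing its own subspace. We do not know whether (1) can be kept when the algorithm must also exchange few dimensions.
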